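\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cut}{\operatorname{cut}}

\title{Stability of Linear MPC Is Undecidable on an Open Set of Input Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a margin of uncertainty in the input matrix does not make stability of linear model predictive control decidable. The plant is $x_{k+1}=Gu_k$, with ten states, ten inputs, and a constant matrix $G$. We construct a fixed $\varepsilon>0$ and a sequence of horizon-one controllers with identity weights and quadratically softened polyhedral constraints. Each closed loop is either globally asymptotically stable for every real $G$ with $\|G-I\|\le\varepsilon$ or unstable for every such $G$, and no algorithm can tell which. All entries of $G$ may be perturbed, and the controller has no memory. The state matrix and the constraint data are exact. The proof uses a feedback law that simulates itself on longer and longer time scales, halving the unknown error at each scale.
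\end{abstract}

\section{Introduction}

A model predictive controller designed without stabilizing terminal ingredients \cite{Mayne} has to be analyzed afterwards. L\"ofberg \cite{Lofberg} showed that no algorithm can carry out this analysis in general: global asymptotic stability of linear MPC is undecidable, even at horizon one.

There is a natural practical objection. The reductions reproduce a computation exactly, using exact plant coefficients, and a real plant has no exact coefficients. A designer wants to recognize loops that are stable with some margin and to reject loops that are unstable with some margin. Borderline cases are of little interest. If every undecidable instance were borderline, a complete verification method could still exist for the cases that matter.

We examine this objection for unstructured uncertainty in the input matrix. Consider the plant
\begin{equation}\label{eq:plant}
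x_{k+1}=Gu_k,\qquad x_k,u_k\in\R^{10}.
\end{equation}
At the state $x$, the controller uses a model $\hat G$ and solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{u,s,x^+}\quad&\|x\|_2^2+\|u\|_2^2+\|x^+\|_2^2+\|s\|_2^2,\\
\text{subject to}\quad&x^+=\hat Gu,\\
&(A_0+\gamma A_1)x+A_2u\le A_3s,\quad s\ge0.
\end{align}
\end{subequations}
Here $s$ is a slack vector and $\gamma$ is a scalar parameter. The model may be nominal, $\hat G=I$, or exact, $\hat G=G$. This loop has no protected memory: everything that passes from one sample to the next is multiplied by the unknown matrix $G$.

Our main result is that, for suitable fixed $A_0,\ldots,A_3$, there is a computable sequence of parameters $\gamma$ for which stability is the same for all $G$ in a fixed ball and is nevertheless undecidable. Consequently, for every sound verification method there is a controller on which it fails throughout the ball. The uncertainty is constant in time and concerns $G$. Neither the zero state matrix in \eqref{eq:plant} nor the constraint data are perturbed.

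Below, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced matrix norm. Vector inequalities are componentwise, and $\propto$ denotes equality up to a positive factor.

\section{Earlier work and a known undecidable problem}

The reductions in \cite{Lofberg} start from the stability problems for saturated and piecewise-affine systems of Blondel, Bournez, Koiran, and Tsitsiklis \cite{BBKT}. Stability has also recently been shown undecidable for polynomial vector fields \cite{Korda,SLL}. These theorems concern exactly specified systems.

Several results support the idea that robustness restores decidability. On bounded domains, reachability becomes decidable when its answer is insensitive to small noise injected at every step \cite{Franzle,AB,BB}. Moore conjectured that universal computation in finite dimension cannot survive perturbation of the system \cite{Moore}, and Cotler and Rezchikov proved obstructions for structurally stable diffeomorphisms \cite{CR}.

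In the other direction, Henzinger and Raskin obtained undecidability for hybrid automata under small changes in the timing of trajectories \cite{HR}. The closest results known to us are those of Gra\c{c}a, Campagnolo, and Buescu \cite{GCB}, whose analytic maps simulate Turing machines under uniformly bounded additive errors, and of Gra\c{c}a and Zhong \cite{GZ}, who deduced that a basin of attraction can be robustly noncomputable. They store configurations at integer points and correct errors by rounding. This does not apply to \eqref{eq:plant}, where the error grows with the state and the feedback has finitely many linear pieces. Moreover, stability concerns every initial state, including states that encode nothing.

We borrow two ideas. Cancelling a constant unknown error through nested products comes from quantum control, in particular concatenated dynamical decoupling \cite{KL} and inverse-free gate compilation \cite{BG}. Forcing every infinite orbit into a hierarchy goes back to Hooper \cite{Hooper}, and self-simulation is used to build such hierarchies in \cite{Gacs,DRS}. The work here is to do both with a continuous memoryless law, including on trajectories that enter the transition regions required by continuity.

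The source problem is halting of a two-counter machine. It has states $1,\ldots,\bar q$, one of which is halting. Each other state $q$ specifies a counter $m\in\{1,2\}$, increments $\Delta_1,\Delta_2\in\{-1,0,1\}$, and two successors. The machine sets $\beta=1$ if counter $m$ is zero and $\beta=0$ otherwise, adds the increments to the counters, and moves to the successor $q'=q'(q,\beta)$.

\begin{theorem}[Minsky {\cite[Ch.~14]{Minsky}}]\label{thm:minsky}
There is a fixed two-counter machine for which it is undecidable, given an integer $n\ge0$, whether it halts when started in state $1$ with counters $(n,0)$. Its counters never become negative in these computations.
\end{theorem}

Minsky's conditional decrement is written here as a test followed by a decrement. We fix this machine throughout.

\section{MPC stability is undecidable with a margin}

\begin{theorem}[Undecidability on a ball of input matrices]\label{thm:main}
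There exist rational matrices $A_0,\ldots,A_3$, an integer $b\ge2$, and a rational $\varepsilon>0$ with the following properties. Let $n\ge0$ be an integer, let $\gamma=b^{-n}$, and let $G,\hat G$ be any real matrices with $\|G-I\|\le\varepsilon$ and $\|\hat G-I\|\le\varepsilon$. Then \eqref{eq:mpc} is feasible and has a unique optimizer at every state, and the closed loop \eqref{eq:plant}--\eqref{eq:mpc} satisfies:
\begin{enumerate}
\item If the machine halts on $n$, the origin is globally asymptotically stable and every trajectory reaches it in finite time.
\item Otherwise there are exponentially diverging trajectories starting arbitrarily close to the origin.
\end{enumerate}
No algorithm distinguishes these two cases.
\end{theorem}

\begin{proof}
The subsections below construct a continuous, positively homogeneous, piecewise-linear law $\kappa_\gamma$. Lemma~\ref{lem:mpc} realizes it as the optimizer of \eqref{eq:mpc}. By Propositions~\ref{prop:machine} and~\ref{prop:law}, every trajectory of $x_{k+1}=G\kappa_\gamma(x_k)$ reaches zero if the machine halts, and some trajectory diverges exponentially if it does not.

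In the second case, homogeneity allows the initial state to be scaled down. In the first, continuity and compactness of the unit sphere give a number $\bar k$ such that every trajectory halves its norm at some time within $\bar k$ steps. Growth during $\bar k$ steps is bounded by a constant factor, so the origin is Lyapunov stable. Undecidability follows from Theorem~\ref{thm:minsky}.
\end{proof}

The law selects one of finitely many linear maps, called gates, by looking at three state coordinates. A trajectory that never reaches zero is forced to run through cycles of gates. When it is sampled once per cycle and rescaled, it obeys a recursion of the same form, with a new plant matrix and new values of two gate coefficients. The plant matrix carries the machine state and the two coefficients carry the counters. Each such change of time scale executes one instruction and halves the plant error.

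\subsection{Realizing a law by soft constraints}

We use an exact-penalty variant of the difference-of-convex liftings in \cite{HGL,Lofberg}. Its advantage is that no auxiliary variable enters the plant.

\begin{lemma}[Exact realization]\label{lem:mpc}
Let $\kappa_\gamma$ be built from linear forms, with coefficients that are rational affine functions of $\gamma\in[0,1]$, using sums, rational multiples, maxima, and minima. Then there are rational $A_0,\ldots,A_3$ such that \eqref{eq:mpc} has the unique optimal input $\kappa_\gamma(x)$ for every $x$ and every $\hat G$ with $\|\hat G-I\|\le1$.
\end{lemma}

\begin{proof}
Each component is a difference $h_i^+-h_i^-$ of maxima of linear forms whose coefficients are affine in $\gamma$. This follows by induction on the expression, using
\[
\max(f^+-f^-,g^+-g^-)=\max(f^++g^-,g^++f^-)-(f^-+g^-).
\]
Add the same large rational multiple of $|x|$ to both functions, so that $h_i^\pm(x)\ge|(I+\hat G\tp\hat G)\kappa_\gamma(x)|$ for all admitted $\gamma$ and $\hat G$. Impose
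\[
s_i\ge2h_i^+(x)-u_i,\qquad s_i\ge2h_i^-(x)+u_i.
\]
These are finitely many linear inequalities, and they are always feasible. The optimal slack is $s_i=h_i^++h_i^-+|u_i-\kappa_{\gamma,i}(x)|$. At $u=\kappa_\gamma(x)$, the subdifferential of $\sum_is_i^2$ is the box with half-widths $2(h_i^++h_i^-)$. It contains $-2(I+\hat G\tp\hat G)u$, so this input is optimal. The objective is strictly convex, so it is the only one.
\end{proof}

\subsection{Gates and cycles}

Write $x=(a,y,z,w)\in\R\times\R^3\times\R^3\times\R^3$ and $v=(y,z,w)$. We call $y,z,w$ the three \emph{slots} and number their components $0,1,2$. A point with $a=1$ is \emph{normalized}. Affine maps are identified with linear maps by multiplying their constant terms by $a$. Fix
\begin{gather*}
L=10^6,\qquad r=(\bar q+2)L,\qquad \lambda=10^{-5}/(Lr),\\
r_1=4r,\qquad r_2=30r,\qquad r_3=8r.
\end{gather*}
Note that $L\equiv1\pmod3$. For each machine state put $o_q=qLe_0\in\R^3$ and
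\[
S_q(a,y,z,w)=(a,\;w+ao_q,\;y,\;z+a\one).
\]

A \emph{gate} applies an invertible linear map to $(a,y)$ and positive diagonal matrices to $z$ and $w$. A few gates first multiply $w$ by $I\pm c_me_me_0\tp$, where $c=(c_1,c_2)\in[0,2]^2$ is a parameter.

Let $\mathcal T$ be the group of matrices $T=\diag(1,I,T',T'')$ with $T',T''$ positive diagonal. Every gate $M(c)$ satisfies
\begin{equation}\label{eq:conj}
T^{-1}M(c)T=M(c[T]),\qquad c[T]_m=c_mT''_{00}/T''_{mm}.
\end{equation}
For a nonhalting $q$ define $\mu_q=\diag(1,I,\Lambda,\Lambda)\in\mathcal T$, where
\[
\Lambda=\lambda^2b^{-1}\diag(1,b^{\Delta_1},b^{\Delta_2}).
\]
The integer $b$ is chosen later. If $c_m=b^{-n_m}$, then $c[\mu_q]_m=b^{-(n_m+\Delta_m)}$, so rescaling by $\mu_q$ updates the counters.

For each nonhalting $q$ and each $\beta\in\{0,1\}$ we construct a \emph{cycle} of gates $M_1,\ldots,M_{L-1}$. Its return matrix is
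\begin{equation}\label{eq:return}
\mathcal R(H)=\mu_q^{-1}HM_{L-1}H\cdots M_1H\mu_q.
\end{equation}
We will have $\mathcal R(S_q)=S_{q'}$ for every $c$.

Write the argument of this matrix as $Z=(a,Y_3,Y_2,Y_1)$ and call $Y_1,Y_2,Y_3\in\R^3$ its \emph{threads}. When $H=S_q$, the state at step $t$ is $\Phi_tZ$, where
\[
\Phi_1=S_q\mu_q,\qquad\Phi_{t+1}=S_qM_t\Phi_t.
\]
Since $S_q$ rotates the slots, the content of the $y$-slot at step $t$ was in the $w$-slot at step $t-1$ and in the $z$-slot at step $t-2$. We call this journey \emph{passage} $t$. It carries the thread $Y=Y_i$ with $i\equiv t\pmod3$, encoded successively by invertible affine maps $z_t,w_t,y_t$ of $\R^3$ that satisfy
\[
w_t=\one+D_tz_t,\qquad y_t=o_q+D_t'w_t.
\]
Let $B_tZ=(a,y_t,z_{t+2},w_{t+1})$, with each map evaluated at its own thread.

The gate $M_t$ decodes $Y=y_t^{-1}(y)$ and replaces $a$ by $a+\varphi_t(Y)$, where $\varphi_t$ is a linear form. It then replaces $y$ by $z_{t+3}(Y)$, formed with the new $a$, and multiplies $z$ by $D_{t+2}$ and $w$ by $D'_{t+1}$. If $\varphi_t=0$, then
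\begin{equation}\label{eq:transport}
S_qM_tB_t=B_{t+1}.
\end{equation}

Unless specified below, $\varphi_t=0$ and passage $t$ is \emph{standard}:
\[
z_t=\lambda Y,\qquad D_t=\lambda I,\qquad D'_t=\diag(\tau_t,1,1).
\]
Here $\tau_t=t$ for $2\le t\le6$, and $\tau_t=t+\beta/2$ for $7\le t<L$. Thus component $0$ of $y$ acts as a clock. There are three kinds of exceptions.

\emph{Entry and exit.} Set
\begin{gather*}
y_1=o_q+\Lambda Y,\quad w_2=\one+\Lambda Y,\quad z_3=Y,\quad D_3=\lambda^2I,\\
z_L=Y+o_{q'}-o_q-\one,\quad z_{L+1}=\Lambda(Y+\one)-\one,\\
z_{L+2}=\Lambda Y,\qquad D_L=D'_L=D_{L+1}=I.
\end{gather*}
Then $B_1=S_q\mu_q$ and $B_L=\mu_qS_{q'}$.

\emph{The counter test.} Multiply the standard $D'_6$ on the right by $I+c_me_me_0\tp$, and the standard $D'_9$ on the right by $I-c_me_me_0\tp$. Put $D_9=\diag(\lambda,1,1)$ and define $z_9$ by $w_9=(I+c_me_me_0\tp)w_6$. This displays $c_m$ at step $6$ and removes it again by step $9$. The map $z_9\circ y_6^{-1}$ does not depend on $c$, so all gates have the required form. Only $B_6,B_7,B_8$ depend on $c$.

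\emph{Correction modules.} Let $d=93\cdot99$. Starting with passage $13$, reserve $2d$ consecutive groups of $18$ passages. They end well before passage $L$. In the group $t_0+1,\ldots,t_0+18$ choose
\[
t'\in t_0+\{1,2,3\},\qquad t\in t_0+\{8,9,10\}.
\]
Set $\varphi_{t'}=\varphi$ and $\varphi_{t'+12}=-\varphi$, where $|\varphi(Y)|\le\lambda^5|Y|$. For the five passages $\iota=t-2,\ldots,t+2$ set
\[
z_\iota=g_\iota+\eta Y\quad(\iota\ne t),\qquad z_t=g_t+\eta\Pi J_\sigma Y.
\]
Here $|g_\iota|\le1$, $0<\eta\le\lambda$, $\Pi$ is a permutation matrix, and $J_\sigma$ divides one coordinate by a number $\sigma$ with $|\sigma|\ge1$. The slot component to which $\Pi$ sends that coordinate is the \emph{scaled component}. The diagonal matrices $D_\iota$ have entries in $(0,\lambda]$, and the diagonal matrices $D'_\iota$ are within $\lambda$ of their standard values.

Passages $t'+1$ and $t'+2$ are standard, so substitution gives
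\[
S_qM_{t'}B_{t'}=B_{t'+1}K,\qquad K=I+\nu\varphi.
\]
Here $\varphi$ acts on the thread of passage $t'$. The vector $\nu$ has $a$-component $1$, equals $-\lambda^{-2}\one$ on the thread of passage $t'+1$, and is zero elsewhere. In the same way, step $t'+12$ produces $I-\nu\varphi=K^{-1}$. Hence $\Phi_\iota=B_\iota K$ for $t'<\iota\le t'+12$, and $\Phi_\iota=B_\iota$ outside these intervals. In particular $\mathcal R(S_q)=S_{q'}$.

\subsection{Cancelling the unknown error}

Errors caused by conjugation with $\mathcal T$, or by a common scale factor, can be removed by a change of coordinates. Let $\mathcal K_q$ be the span of $I$ and the matrices $X-S_qXS_q^{-1}$, where $X=\diag(0,0,\alpha,\alpha')$ and $\alpha,\alpha'$ are diagonal $3\times3$ matrices.

For a matrix $E$ and a normalized point $x=(1,v)$, define
\[
\xi_E(x)=(Ex)_v-(Ex)_a\,v.
\]
This vector field vanishes identically only if $E$ is scalar. For $E=X-S_qXS_q^{-1}$, its three slots are
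\begin{equation}\label{eq:gauge}
\xi^y=-\alpha'(y-o_q),\quad \xi^z=\alpha z,\quad \xi^w=\alpha'w-\alpha(w-\one).
\end{equation}
Thus $\dim\mathcal K_q=7$. Fix a rational complement $\mathcal N_q$ of $\mathcal K_q$ contained in the space $\mathfrak{sl}_{10}$ of traceless matrices. It has dimension $93$.

By the inverse function theorem, there is a constant $C_0$ such that every $H$ near $S_q$ can be written as
\begin{equation}\label{eq:normal}
H=\rho\,T(I+E)S_qT^{-1},
\end{equation}
where $\rho>0$, $T\in\mathcal T$, $E\in\mathcal N_q$, and both $\|E\|$ and $\|T-I\|$ are at most $C_0\|H-S_q\|$.

Expanding \eqref{eq:return} gives
\begin{gather*}
\mathcal R((I+E)S_q)=S_{q'}\bigl(I+\mathcal L(E)\bigr)+O(\|E\|^2),\\
\mathcal L(E)=\sum_{t=1}^L\Phi_t^{-1}E\Phi_t.
\end{gather*}
We regard $\mathcal L$ as an element of the $d$-dimensional space $\operatorname{Hom}(\mathcal N_q,\mathfrak{sl}_{10})$.

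The parameter $\sigma$ of a module occurs only at its steps $t-2,t-1,t$. Let $e$ be the coordinate vector of $Z$ that is divided by $\sigma$, and let $\bar B_\iota$ be $B_\iota$ with $\sigma=1$. These three steps contribute
\[
K^{-1}J_\sigma^{-1}W(E)J_\sigma K,\qquad W(E)=\sum_{\iota=t-2}^t\bar B_\iota^{-1}E\bar B_\iota,
\]
with $J_\sigma=I+(\sigma^{-1}-1)ee\tp$. Summing over the cycle, we obtain
\begin{equation}\label{eq:laurent}
\mathcal L=\mathcal L_0+\sum_{j=1}^{2d}\bigl(\sigma_j\mathcal P_j+\sigma_j^{-1}\mathcal Q_j\bigr),
\end{equation}
where no coefficient depends on the $\sigma_j$. The leading coefficient of a module is
\[
\mathcal P(E)=K^{-1}ee\tp W(E)(I-ee\tp)K.
\]

\begin{lemma}[Modules reach every error]\label{lem:span}
For any fixed module position, the operators $\mathcal P$ obtained from its admissible rational parameters span $\operatorname{Hom}(\mathcal N_q,\mathfrak{sl}_{10})$.
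\end{lemma}

\begin{proof}
Suppose a linear functional annihilates them all. For fixed discrete choices, $\eta\mathcal P$ is a rational function of the remaining parameters, which range over a set with nonempty interior. The functional therefore annihilates $\eta\mathcal P$ identically, and in particular at $\eta=0$.

Let $e_a$ be the first coordinate vector, and let $i$ be the scaled component. Let $x,x',x''$ be the points $\bar B_\iota e_a$ for $\iota=t-2,t-1,t$. At $\eta=0$, the operator $\eta\mathcal P$ equals $E\mapsto\chi(E)K^{-1}ee_a\tp K$, where
\[
\chi(E)=\xi^z_{E,i}(x)+\frac{\xi^w_{E,i}(x')}{(D_t)_{ii}}+\frac{\xi^y_{E,i}(x'')}{(D_t)_{ii}(D'_t)_{ii}}.
\]
The choice of $t$ and $\Pi$ makes $e$ any of the nine thread coordinates, independently of $i$. The choice of $t'$ puts $\varphi$ on any thread. It therefore suffices to show that the matrices $K^{-1}ee_a\tp K$ span $\mathfrak{sl}_{10}$ and that the forms $\chi$ span the dual of $\mathcal N_q$.

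We have $K^{-1}ee_a\tp K=(e-\varphi(e)\nu)(e_a\tp+\varphi)$. Its parts of degrees $0$, $1$, and $2$ in $\varphi$ are
\[
ee_a\tp,\qquad e\varphi-\varphi(e)\nu e_a\tp,\qquad-\varphi(e)\nu\varphi.
\]
The first family gives the off-diagonal entries of the first column. Modulo these, the second gives every lower right $9\times9$ block, with the corner entry that makes the trace zero. The third then gives the off-diagonal entries of the first row. Together they span $\mathfrak{sl}_{10}$.

For each passage, $(g,D,D')$ is birationally related to the three slot values $g$, $\one+Dg$, and $o_q+D'(\one+Dg)$. Hence $x,x',x''$ are independent variables, and
\[
(D_t)_{ii}=\frac{w_i'-1}{z_i},\qquad (D'_t)_{ii}=\frac{(y''-o_q)_i}{w'_i}.
\]
If $\chi(E)$ vanishes identically for each $i$, then
\[
\frac{\xi^z_{E,i}(x)}{z_i}+\frac{\xi^w_{E,i}(x')}{w'_i-1}+\frac{w'_i}{w'_i-1}\,\frac{\xi^y_{E,i}(x'')}{(y''-o_q)_i}=0.
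\]
Varying $x$ and $x''$ separately shows that the first and last fractions are constants, say $\alpha_{ii}$ and $-\alpha'_{ii}$. Solving for $\xi^w_{E,i}$ gives exactly \eqref{eq:gauge}. So $E\in\mathcal K_q$, and the forms $\chi$ have trivial common kernel in $\mathcal N_q$.
\end{proof}

\begin{proposition}[Error contraction]\label{prop:contract}
One can choose $0<\delta\le\lambda^2$, an integer $b\ge2/\delta$, and rational module parameters so that every cycle satisfies
\[
\|\mathcal R((I+E)S_q)-S_{q'}\|\le\frac{\|E\|}{2C_0}
\]
whenever $|c_m-\beta|\le\delta$ and $E\in\mathcal N_q$ is sufficiently small.
\end{proposition}

\begin{proof}
The quadratic remainder is uniform in $c$. It is enough to arrange $\|\mathcal L\|\le\theta$, where $\theta=(4C_0\max_q\|S_q\|)^{-1}$.

Only the terms $t=6,7,8$ of $\mathcal L$ depend on $c$, and they depend neither on $b$ nor on the modules. Choose $\delta$ so that their sum changes by at most $\theta/2$ when $|c_m-\beta|\le\delta$. Then fix $b$ and consider $c_m=\beta$.

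Use Lemma~\ref{lem:span}, one module at a time, to make $\mathcal P_1,\ldots,\mathcal P_d$ a basis and $\mathcal P_{d+1},\ldots,\mathcal P_{2d}$ another basis. Some rational operator has all its coordinates nonzero in both bases. Subtracting its two expansions gives $\sum_jk_j\mathcal P_j=0$ with every $k_j\ne0$.

Choose rational $\sigma_j^0$ with $\sum_j\sigma_j^0\mathcal P_j=-\mathcal L_0$, and put $\sigma_j=\sigma_j^0+Nk_j$. Then \eqref{eq:laurent} reduces to $\sum_j\sigma_j^{-1}\mathcal Q_j$. For a large integer $N$, this has norm at most $\theta/2$ and all $|\sigma_j|\ge1$.
\end{proof}

All gates are now fixed, apart from their dependence on $c$.

\subsection{One instruction per time scale}

Give the gate at step $t\equiv i\pmod 3$ an inner and an outer \emph{cell},
\[
C=y_t(\{|Y|\le r_i\}),\qquad C^+=y_t(\{|Y|\le r_i+1\}).
\]
For $t=6$, use $\beta$ in place of $c_m$ in this definition. The two cycles of a state share their first five gates and cells, which are counted once. Number all gates of all cycles by $j$.

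The outer cell lies within $1/100$ of $o_q$ when $t=1$. Otherwise it lies within $1/100$ of $o_q+(\tau_t,1,1)$, shifted by $\beta e_m$ when $t=6$. The outer cells are therefore pairwise disjoint and contained in $\{|y|\le r\}$.

A continuous law cannot switch a gate off abruptly at the boundary of its cell. It will instead add a nonnegative multiple of a coordinate vector $d_j$, which we call a \emph{push}. Take $d_j$ in the $z$-slot if $3\mid t$, and in the $w$-slot otherwise. Take it in component $1$ or $2$, avoiding the scaled component if the passage in that slot has one. The definitions give the following facts for normalized $x$ with $y\in C_j^+$.

\begin{itemize}
\item[(F1)] Within its own cycle, a push increases one coordinate of $Y_2$ or $Y_3$. It never changes $Y_1$.
\item[(F2)] The gate changes $a$ by at most $\lambda^4$, and the $y$-slot of its output has norm at most $6r$. Its diagonal factors lie in $(0,1]$ on $z$ and are at least $1/2$ on $w$.
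\item[(F3)] If the normalized output, including any pushes, has $w$-slot of norm at most $3r$, then $w\le21r\one$.
\end{itemize}
For (F3), component $0$ is never pushed, so component $0$ of $w$ is at most $7r$ in absolute value. Since pushes are nonnegative and $c_m\le2$, the other components are at most $7r+14r$.

A \emph{run} of the pair $(H,c)$ is an infinite sequence of normalized points with $|v|\le100r$ such that, at each time, $y$ lies in some $C_j^+$ and
\begin{equation}\label{eq:run}
x_{k+1}\propto H\bigl(M_j(c)x_k+p_kd_j\bigr).
\end{equation}
Here $p_k\ge0$, and $p_k=0$ if $y\in C_j$. Nothing else is assumed about the pushes. A \emph{clean path} is a finite or infinite sequence of normalized points satisfying \eqref{eq:run}, with every $y$ in an inner cell, $|z|\le10r$, and $|w|\le20r$.

\begin{proposition}[Change of time scale]\label{prop:scale}
The following holds for all $H$ sufficiently close to $S_q$, uniformly in $c\in[0,2]^2$. If $q$ is halting, $(H,c)$ has no run. Otherwise, suppose that $|c_m-\beta|\le\delta$ and $c'=c[\mu_q]\in[0,2]^2$, and let $H'=\mathcal R(H)$ for the cycle $(q,\beta)$. Then:
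\begin{enumerate}
\item Every run of $(H,c)$, sampled every $L$ steps from a suitable time and multiplied by $\mu_q^{-1}$, is a run of $(H',c')$ with $|v|\le50r$.
\item A clean path of $(H',c')$ with $k\ge1$ steps gives a clean path of $(H,c)$ with $kL$ steps and $|z|,|w|\le8r$.
\end{enumerate}
\end{proposition}

\begin{proof}
All points considered are bounded by fixed constants. Over any fixed number of steps, replacing $H$ by $S_q$ in the identities below therefore causes an error that tends uniformly to zero as $H\to S_q$.

\emph{Every run enters the cycles.} In this part, $y,z,w,o_q$ refer to component $0$, which is never pushed. Call the gates at step $L-2$ type U, those at step $L-1$ type V, and all others ordinary. A gate at step $t$ of any cycle acts as follows:
\[
\begin{array}{llll}
\text{ordinary:}&y^+\approx o_q+\tau_{t+1}w,&w^+\approx1,&\\
\text{U:}&y^+\approx o_q+\tau_{L-1}w,&w^+\approx1+z,&z^+\approx-1,\\
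\text{V:}&y^+\approx o_q+w,&w^+\approx1+z,&z^+\approx0.
\end{array}
\]
We use the formulas for $y^+$ only when the preceding gates have made $w$ equal to $0$ or $1$ within $200r\lambda$. The error in $y^+$ is then below $1/100$, whereas distinct clock values differ by at least $1/2$. No cell has clock value $o_q+1$.

After an ordinary gate, $w\approx1$. The next gate cannot be V, because it would give $y\approx o_q+1$. Any other gate advances the clock through a cycle of $q$ until UV occurs. If no ordinary gate and no UV ever occur, the gates are eventually all V or all U. But VVV gives $y\approx o_q+1$, and UUU gives $y\approx o_q$, which can only be the cell of an ordinary gate. So UV occurs.

After UV we have $z\approx w\approx0$. Whatever gate is applied next, it gives $y\approx o_q$ and $w\approx1$. If $q$ is halting, none of its clock values has a cell, and there is no run. Otherwise the run from then on consists of blocks of $L$ steps. Each block is one arbitrary gate followed by a complete cycle of $q$, so far with either value of $\beta$.

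\emph{There are no pushes inside the cycles.} We return to full vectors. Let block $k$ start at $\mu_q\bar x_k$. The matrix $\mu_q$ fixes $y$ and multiplies $d_j$ by a positive number. By \eqref{eq:conj}, the output of the first gate is thus a positive multiple of $\mu_qZ$, where $Z$ is normalized and
\begin{equation}\label{eq:upper}
Z\propto M_j(c')\bar x_k+\bar p_kd_j.
\end{equation}
The number $\bar p_k$ satisfies the conditions on a push at $\bar x_k$.

Let $Y$ be the threads of $Z$. At step $t$ of the block, decode the state by $B_t^{-1}$. By \eqref{eq:transport} and (F1), the resulting threads are
\begin{equation}\label{eq:threads}
\rho(Y+p)+\zeta,\qquad |\rho-1|\le\tfrac1{100},\quad|\zeta|\le1,
\end{equation}
where $p\ge0$ collects the pushes inside the cycle and vanishes on thread $1$. The factor $\rho$ and the error $\zeta$ account for $H-S_q$ and for the factors $K^{\pm1}$. Each such factor changes $a$ by at most $\lambda^4$ and a thread by at most $\lambda^2$, because $\varphi$ is evaluated only on an outer cell.

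Let $\hat Y$ be the threads at step $L$. Since $B_L=\mu_qS_{q'}$, the next sampled point has slots
\[
\bar y_{k+1}=\hat Y_1+o_{q'},\quad \bar z_{k+1}=\hat Y_3,\quad \bar w_{k+1}=\hat Y_2+\one.
\]
We now bound the three threads, for every block after the first.
\begin{itemize}
\item The point $\bar y_{k+1}$ lies in an outer cell, so $|\hat Y_1|\le2r$. Thread $1$ is not pushed, so $|Y_1|\le3r$.
\item By \eqref{eq:upper} and (F2), $|Y_3|\le7r$.
\item Thread $3$ passes the outer cell at step $L-1$ and is not pushed afterwards. Applied to the previous block, this gives $|\bar z_k|\le9r$, so $Y_2\ge-10r\one$. Applying (F3) to \eqref{eq:upper} for the next block gives $\bar w_{k+1}\le21r\one$. Since $p\ge0$, it follows that $Y_2\le22r\one$.
\end{itemize}
These bounds leave ample room inside $r_1,r_3,r_2$, respectively. Induction on $t$ in \eqref{eq:threads} now shows that every step of the cycle lies in an inner cell, so $p=0$. At step $6$, decoding with $\beta$ in place of $c_m$ changes the thread by at most $2\delta/\lambda^2\le2$. The state therefore lies in the inner cell of the correct $\beta$.

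Consequently $\bar x_{k+1}\propto\mathcal R(H)Z$ exactly. Together with \eqref{eq:upper} and the bounds above, this proves the first assertion.

\emph{Clean paths descend.} For a step $\bar x_k\to\bar x_{k+1}$ of a clean path of $(H',c')$, normalize $Z\propto M_j(c')\bar x_k$. Since $H'$ is close to $S_{q'}$, we have $|Y_1|\le3r$. By (F2), $|Y_3|\le7r$ and $|Y_2|\le11r$. The same induction shows that the block starting at $\mu_q\bar x_k$ stays in inner cells and ends at $\mu_q\bar x_{k+1}$. Along it, (F2) gives $|z|\le7r$ and $|w|\le8r$.
\end{proof}

\begin{proposition}[Runs and halting]\label{prop:machine}
There is a neighborhood of $S_1$, independent of $n$, such that the following holds for every $H$ in it and $c=(b^{-n},1)$. If the machine halts on $n$, then $(H,c)$ has no run with $|v|\le50r$. Otherwise it has an infinite clean path.
\end{proposition}

\begin{proof}
Given a pair $(H,c)$, write $H$ as in \eqref{eq:normal} and replace the pair by $((I+E)S_q,c[T])$. By \eqref{eq:conj}, the coordinate change $x\mapsto T^{-1}x$ preserves the recursion \eqref{eq:run}. For $T$ close to $I$, it takes runs with $|v|\le50r$ to runs. Its inverse takes clean paths with $|z|,|w|\le8r$ to clean paths.

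Normalize the initial pair in this way. Then alternate the operation $(H,c)\mapsto(H',c')$ with normalization, and denote the results by $((I+E_\ell)S_{q_\ell},c^\ell)$.

We claim that $q_\ell$ is the state of the machine after $\ell$ instructions and that, with $n_m(\ell)$ its counters,
\[
\|E_\ell\|\le2^{-\ell}\|E_0\|,\qquad |c^\ell_mb^{n_m(\ell)}-1|\le\delta.
\]
If this holds at level $\ell$, then $c_m^\ell$ is within $\delta$ of $1$ when counter $m$ is zero, and at most $2/b\le\delta$ otherwise. Thus the correct cycle is selected. The rescaling $\mu_q$ updates the exponents exactly, and $c'\in[0,2]^2$ because the counters stay nonnegative.

By Proposition~\ref{prop:contract}, both $\|E_{\ell+1}\|$ and the next $\|T-I\|$ are at most $\|E_\ell\|/2$. Only the normalizations alter $c^\ell_mb^{n_m(\ell)}$, and the sum of all their deviations $\|T-I\|$ is at most $2C_0\|H-S_1\|$. The claim follows when $\|H-S_1\|$ is small enough, independently of $n$ and $\ell$.

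If the machine halts, a run at the initial level would give one at the halting level, contrary to Proposition~\ref{prop:scale}.

If it does not halt, every level has a clean path of one step with $|z|,|w|\le8r$: take steps $1$ and $2$ of its cycle with $Z=e_a$. Descending from level $\ell$ gives a clean path of $(H,c)$ with $L^\ell$ steps. The initial points of clean paths of a given length form a compact set. These sets are nested and nonempty, so there is an infinite clean path.
\end{proof}

\subsection{The continuous feedback law}

Put $\varrho=1000r$ and $\mathcal C=\{(a,v):|v|\le\varrho a\}$. Define $\cut(a,v)$ by clipping $a$ to $[-h/\varrho,h/\varrho]$ and each component of $v$ to $[-h,h]$, where $h=(2\varrho a-|v|)_+$. This map is the identity on $\mathcal C$, sends the complement of $\mathcal C$ into $\partial\mathcal C$, and vanishes when $|v|\ge2\varrho a$.

For a cell $C_j$, let $\omega_j(x)=(|Y|-r_ia)_+$, where $Y$ is the linear function of $(a,y)$ that decodes that cell. When $a=1$, the inner and outer cells are given by $\omega_j=0$ and $\omega_j\le1$. Let $d_*$ be the unit vector in component $2$ of the $w$-slot. With $c=(\gamma,1)$, define
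\begin{align*}
f_j(x)&=M_j(c)x+\Gamma\omega_j(x)d_j+\Gamma(|v|-100ra)_+d_*,\\
\kappa_\gamma(x)&=4S_1\sum_j\cut(f_j(x)).
\end{align*}
Choose the integer $\Gamma$ so large that, for all $\gamma\in[0,1]$ and all normalized $x$ with $|v|\le2\varrho$,
\begin{equation}\label{eq:kill}
\omega_j(x)\ge1\ \text{ or }\ |v|\ge101r\quad\Longrightarrow\quad\cut(f_j(x))=0.
\end{equation}
This is possible because $M_j(c)x$ is bounded there, while the added vectors are nonnegative and have zero $a$-component. The law $\kappa_\gamma$ has the form required by Lemma~\ref{lem:mpc}.

\begin{proposition}[Trajectories and runs]\label{prop:law}
For all $G$ sufficiently close to $I$, uniformly in $\gamma\in[0,1]$, the following holds with $H=GS_1$. Every trajectory of $x_{k+1}=G\kappa_\gamma(x_k)$ that never reaches zero is eventually, after normalization, a run of $(H,c)$ with $|v|\le50r$. Every infinite clean path is the normalization of an exponentially diverging trajectory.
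\end{proposition}

\begin{proof}
The sum defining $\kappa_\gamma$ lies in the convex cone $\mathcal C$. A trajectory that never reaches zero therefore has $a>0$ and $|v|\le2\varrho a$ from time $1$ onward. Normalize these states. By \eqref{eq:kill} and disjointness of the outer cells, they satisfy $|v|<101r$, exactly one summand $j$ is nonzero, and $y\in C_j^+$.

This summand is not clipped. Otherwise it would lie on $\partial\mathcal C$, and the next normalized state would have $|v|\ge\varrho/2>101r$. Hence $x_{k+1}\propto Hf_j(x_k)$. From time $3$ onward, (F2) gives $|z|\le7r$ and $w\ge-8r\one$. Since the next $y$ lies in an outer cell, (F3) gives $w\le21r\one$. The last term of $f_j$ thus vanishes, and we have the required run.

On an infinite clean path, $f_j(x_k)=M_j(c)x_k\propto H^{-1}x_{k+1}$ lies in $\mathcal C$. All other summands vanish by \eqref{eq:kill}. The closed loop is then $x_{k+1}=4HM_j(c)x_k$, and by (F2) its $a$-component at least doubles at every step.
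\end{proof}

Each restriction on $G$ above involves only the finitely many fixed gates and is uniform in $n$. A single rational $\varepsilon\in(0,1]$ satisfies them all, as required in Theorem~\ref{thm:main}.

\section{Consequences for verification}

\begin{corollary}[Failure on a whole ball]
Consider an algorithm that receives a rational MPC loop and never gives a wrong verdict on its stability, although it may be inconclusive or fail to stop. For some $n$, it gives no verdict on the controller of Theorem~\ref{thm:main} for any rational $G,\hat G$ within $\varepsilon$ of $I$.
\end{corollary}

\begin{proof}
Otherwise, running it in parallel on all these rational pairs would decide whether the machine halts on $n$.
\end{proof}

Drawing the plant at random does not help either. For any distribution of $G$ on the ball, the probability of stability is $0$ or $1$ according to the halting problem. No algorithm can approximate it with error below $1/2$ for all $n$.

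A usual way to prove instability of a homogeneous piecewise-linear loop is to exhibit an expanding eigenvector of a product of region matrices, with its orbit in the corresponding regions. Our unstable loops have no such certificate.

\begin{corollary}[Robust instability without periodic rays]
In the nonhalting case of Theorem~\ref{thm:main}, there is no trajectory with $x_0\ne0$ and $x_p\propto x_0$ for some $p\ge1$.
\end{corollary}

\begin{proof}
Such a trajectory gives a run of period $p$. The positions of its blocks are unique modulo $L$, since the cell determines the position at all but one step of each block. Hence $L$ divides $p$, and the run at the next level has period $p/L$. Repeating the argument shows that every power of $L$ divides $p$, which is impossible.
\end{proof}

Neither softening nor a zero state matrix is essential.

\begin{corollary}[Hard constraints and known dynamics]
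The undecidable alternative between global asymptotic stability for all $\|G-I\|\le\varepsilon$ and instability for all such $G$ also holds for horizon-one MPC with identity weights in each of these settings:
\begin{enumerate}
\item the plant $x_{k+1}=G(u'_k-u''_k)$ with hard polyhedral constraints only;
\item the plant $\xi_{k+1}=F\xi_k+Gu_k$, for any fixed, exactly known, rational Schur matrix $F$ of order ten, with soft constraints and MPC state $(\xi_k,\xi_{k-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first setting, use the constraints $u'\ge h^+(x)$ and $u''\ge h^-(x)$, as in \cite{Lofberg}. After a large multiple of $|x|$ is added to $h^\pm$, the cost gradient at the corner is nonnegative. The corner is then optimal, and $u'-u''=\kappa_\gamma(x)$.

For the second, put $x_k=\xi_k-F\xi_{k-1}$, so that $x_{k+1}=Gu_k$. The proof of Lemma~\ref{lem:mpc} realizes $u_k=\kappa_\gamma(x_k)$ when a large multiple of $|(\xi_k,\xi_{k-1})|$ is added to $h^\pm$. The result is the loop of Theorem~\ref{thm:main} followed by the stable linear filter $\xi_k=F\xi_{k-1}+x_k$.
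\end{proof}

\section{Summary and conclusions}

Stability of linear MPC remains undecidable when the answer is promised to be the same on a fixed ball of input matrices. This holds with ten states, ten inputs, horizon one, identity weights, and soft constraints that depend on a single parameter. Exact knowledge of the input matrix is therefore not the cause of undecidability. Unlike noise, a constant error repeats, and a memoryless controller can use the repetition to cancel it.

The theorem is qualitative. We have not estimated $\varepsilon$, and the construction uses a very large number of constraints. It does not cover time-varying $G$, an uncertain state matrix, or perturbed constraint data, and it does not settle Moore's conjecture. Perturbing the state matrix or the constraints destroys the commutation relation \eqref{eq:conj}. We leave open whether the same alternative can hold on a ball in the space of all MPC data.

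\end{document}
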